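# Consistency of the GLoMAP Local Distance by Counting Points in a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Several manifold learning methods estimate geodesic distances by rescaling Euclidean distances near each point. The main theoretical guarantee for the GLoMAP method of Kim and Wang (2024) is that its rescaled distance is consistent. The published proof relies on a central limit theorem for the empirical distance to measure, and hence on empirical process theory. This note gives an elementary proof of the same theorem. The $K$ nearest neighbors of a point and the observations in a fixed ball around it form nested sets, which reduces the problem to two variance computations. The proof is self-contained, adds no assumption, and bounds the error probability explicitly at every sample size.

## 1 Introduction

Manifold learning starts from distances between nearby observations. Since data can be dense in one region and sparse in another, methods such as UMAP (McInnes et al., 2018) let the unit of length vary with the location. In GLoMAP (Kim and Wang, 2024), the unit at $x$ is the root mean squared distance from $x$ to its $K$ nearest neighbors. Theorem 2 of that paper states that, on a locally Euclidean manifold, distances measured in this unit converge to geodesic distances up to a factor that does not depend on $x$.

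How much probability theory does this theorem need? The apparent obstacle is that nearest neighbors are dependent, because they are selected using the whole sample. Existing arguments deal with this by first controlling a larger object, such as the empirical measure, the empirical distribution function, or the empirical quantiles.

We instead compare the nearest neighbors with the observations in one deterministic ball. A sum over that ball has independent terms, and the cost of the comparison is bounded by the fluctuation of one binomial count. Comparisons of this kind are classical in the study of trimmed sums (Section 2.2). Our observation is that the crudest version already proves the whole theorem, with no information about the distance to the $K$-th neighbor.

This note contributes the following.

1. We prove the consistency theorem using only additivity of variance and the Cauchy–Schwarz and Markov inequalities as probabilistic tools. No limit theorem is invoked.
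2. The same lines give an explicit error bound of order $K^{-1/2}$.

We also prove the geometric input, Theorem 1 of Kim and Wang (2024), so that no result of theirs is assumed.

Section 2 reviews the known routes to the theorem. Section 3 describes the comparison, Section 4 states the theorems, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background and Related Work

Let $X,X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ on $\mathbb R^p$, and let $B_2(x,r)$ be the closed Euclidean ball with center $x$ and radius $r$. For $0<m\le 1$, the distance to measure (DTM) $\delta_{\mathbb P,m}$ of Chazal et al. (2011) is given by

$$
G_{\mathbb P,t}(x)=\inf\{r>0:\mathbb P(B_2(x,r))\ge t\},
\qquad
\delta_{\mathbb P,m}^2(x)=\frac1m\int_0^m G_{\mathbb P,t}^2(x)\,dt .
$$

Let $X_{(k)}(x)$ be the $k$-th nearest observation to $x$, with ties broken arbitrarily. The GLoMAP scale $\hat\sigma_x$ is the empirical version of the DTM:

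$$
\hat\sigma_x^2=\frac1K\sum_{k=1}^K\|x-X_{(k)}(x)\|^2,\qquad K=\lceil mn\rceil .
$$

The results reviewed below are cited for comparison and credit. None is used in our proofs.

### 2.1 Distance-to-measure methods

Kim and Wang (2024) deduce the convergence of $\hat\sigma_x$ from Theorem 5 of Chazal et al. (2018), after checking its differentiability hypothesis. The proof of that theorem combines the $\sqrt n$-consistency of a sample quantile, the Dvoretzky–Kiefer–Wolfowitz inequality, and weak convergence of the empirical process.

Alternatively, one can combine the Wasserstein stability of the DTM (Chazal et al., 2011) with Wasserstein convergence of empirical measures. Chazal, Massart and Michel (2016) obtain finite-sample bounds through a local analysis of empirical processes. Their bounds already have order $K^{-1/2}$ and depend more finely on $\mathbb P$ than ours, so we do not claim a new rate.

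### 2.2 Trimmed-sum methods

The statistic $\hat\sigma_x^2$ is a one-sided trimmed mean of squared distances. Acerbi and Tasche (2002, Proposition 4.1) derive a strong law for such means from a theorem of van Zwet (1980). They also sketch a route through sample quantiles and the Glivenko–Cantelli theorem. Delbaen (2021, Theorem 1 and Remark 2) gives a short proof using almost sure weak convergence of empirical measures, convergence of their quantile functions, and Scheffé's lemma. These results cover unbounded variables, which do not arise on a compact manifold.

The idea closest to ours is to count the observations below a population quantile and to treat separately the order statistics between the population and sample quantiles. See Stigler (1973) and Gribkova and Helmers (2011), whose Lemma 4.2 gives a Bahadur–Kiefer type representation for the sum of these intermediate terms. We borrow the decomposition, but need only the number of intermediate terms.

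## 3 Methodology

Fix a ball centered at $x$ with probability $m$, and list the observations by increasing distance from $x$. Both the $K$ nearest neighbors and the $N$ observations in the ball are initial segments of this list. They therefore differ in exactly $|N-K|$ points. Since $N$ is binomial with mean $mn$, this difference is of order $\sqrt K$, whereas $\hat\sigma_x^2$ averages $K$ terms. The following proposition makes this precise.

**Proposition 1.** *Suppose that $\|X-x\|\le D$ almost surely and that $B=B_2(x,r)$ has probability $m>0$. Put $\mu=\mathbb E[\|X-x\|^2\mid X\in B]$. Then, for every $n\ge1$ and $K=\lceil mn\rceil$,*

$$
\mathbb E\,|\hat\sigma_x^2-\mu|\le \frac{3D^2}{\sqrt K}.
$$

The proof is in Section S1.1.

## 4 Theoretical Analysis

### 4.1 Local geodesic distance

Let $M\subset\mathbb R^p$ be a manifold of dimension $d\ge1$, with Riemannian metric $g$ and geodesic distance $d_M$. We use the two assumptions of Kim and Wang (2024).

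**A1.** The point $u\in M$ has an open neighborhood $U_u\subset M$ that is a geodesically convex Euclidean patch of scale $\lambda_u>0$. That is, $U_u$ is an open subset of a $d$-dimensional affine subspace, $g$ equals $\lambda_u$ times the Euclidean metric on $U_u$, and any two points of $U_u$ are joined within $U_u$ by a minimizing geodesic of $M$.

**A2.** The manifold $M$ is compact, with Riemannian volume $V$, and $\mathbb P$ is its normalized volume measure.

Let $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball in $\mathbb R^d$, and set

$$
C=\sqrt{\frac d{d+2}}\,\Big(\frac{mV}{\omega_d}\Big)^{1/d}.
$$

**Theorem 1** (Kim and Wang, 2024, Theorem 1). *Assume A1 at $u$.*

*(a) For all $x,y\in U_u$, we have $d_M(x,y)=\sqrt{\lambda_u}\,\|x-y\|$.*

*(b) Assume also A2. Let $0<m\le1$, and suppose that $B=B_2(u,G_{\mathbb P,m}(u))$ satisfies $M\cap B\subset U_u$. Then*

$$
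\mathbb P(B)=m,\qquad
\delta^2_{\mathbb P,m}(u)=\mathbb E\big[\|X-u\|^2\mid X\in B\big]=\frac{C^2}{\lambda_u}.
$$

The proof is in Section S1.2. Part (a) goes back to Lemma 1 of McInnes et al. (2018). Part (b) follows the volume calculation of Kim and Wang, and also records the two facts about $B$ needed to apply Proposition 1.

### 4.2 Consistency

For $y\in U_x$, the GLoMAP local distance is $\hat d_x(x,y)=\|x-y\|/\hat\sigma_x$. It is defined almost surely, because $\mathbb P$ has no atoms. The next statement is Theorem 2 of Kim and Wang (2024), with an explicit bound added.

**Theorem 2.** *Assume A1 at $x$ and A2. Fix $0<m\le1$ such that $M\cap B_2(x,G_{\mathbb P,m}(x))\subset U_x$, and put $D=\max_{z\in M}\|z-x\|$. For every $\xi>0$ and $n\ge1$, with $K=\lceil mn\rceil$,*

$$
\mathbb P\left(\exists\, y\in U_x\setminus\{x\}:\ \Big|1-\frac{d_M^2(x,y)/C^2}{\hat d_x^{\,2}(x,y)}\Big|\ge\xi\right)
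\le\frac{3D^2}{\xi\,\delta_{\mathbb P,m}^2(x)\,\sqrt K}.
$$

*In particular, this probability tends to $0$ as $n\to\infty$.*

The proof is in Section S1.3.

**Remark 1.** The only cases omitted from the original wording are undefined ones: the ratio is $0/0$ at $y=x$, and the formula for the DTM is $0/0$ at $m=0$. The original inclusion $B_2\subset U_x$ concerns the part of the ball lying in $M$, which we have written out. Our $C$ is the constant of the original statement, where it is determined by $\sqrt{\lambda_u}=C/\delta_{\mathbb P,m}(u)$. The appendix of that paper has an extra factor $2$ in the volume of the unit ball, which does not affect its theorems.

## 5 Conclusion

The consistency of the GLoMAP local distance follows from the volume of a Euclidean ball and a comparison of two nested sets of observations. The argument needs no convergence of empirical measures or quantiles, and uses nothing about the distribution outside the ball except boundedness. Like the original theorem, it concerns a fixed center $x$. The shortest path construction of the global GLoMAP distance is a separate matter and is not treated here.

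# Appendix

## S1 Proofs of Theorems and Propositions

### S1.1 Proof of Proposition 1

Put $W_i=\|X_i-x\|^2-\mu$, so that $|W_i|\le D^2$. Let $I$ be the index set of the $K$ nearest neighbors, let $J=\{i:X_i\in B\}$, and let $N=|J|$. Every point of $B$ is strictly closer to $x$ than every point outside $B$, so $I\subset J$ or $J\subset I$. Since $|K-mn|\le1$,

$$
K\,|\hat\sigma_x^2-\mu|
=\Big|\sum_{i\in I}W_i\Big|
\le\Big|\sum_{i\in J}W_i\Big|+D^2|N-K|
\le\Big|\sum_{i=1}^nW_i\mathbf 1_{\{X_i\in B\}}\Big|+D^2|N-mn|+D^2 .
$$

The last sum has independent terms, each of mean zero by the definition of $\mu$, so its variance is at most $nmD^4\le KD^4$. The variable $N-mn$ has mean zero and variance $nm(1-m)\le K$. Applying $\mathbb E|Z|\le(\mathbb EZ^2)^{1/2}$ to both gives

$$
K\,\mathbb E|\hat\sigma_x^2-\mu|\le 2D^2\sqrt K+D^2\le3D^2\sqrt K. \qquad\blacksquare
$$

### S1.2 Proof of Theorem 1

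**(a)** By A1, a minimizing geodesic from $x$ to $y$ lies in $U_u$. There $g$ is a constant multiple of the Euclidean metric, so the geodesic is a straight segment, of length $\sqrt{\lambda_u}\|x-y\|$.

**(b)** Put $r=G_{\mathbb P,m}(u)$. Then $0<r<\infty$, because $\mathbb P(\{u\})=0$ and $M$ is bounded. Let $H$ be the affine subspace in A1. By hypothesis, $M\cap B=U_u\cap B\subset H\cap B$. This subset of $H\cap B$ contains $u$, is closed because $M$ is compact, and is relatively open because $U_u$ is open in $H$. By connectedness, it is the whole $d$-dimensional ball $H\cap B$.

On this ball, $\mathbb P$ has the constant Lebesgue density $\lambda_u^{d/2}/V$. Hence

$$
\mathbb P(B_2(u,s))=\frac{\omega_d\,\lambda_u^{d/2}s^d}{V},\qquad 0\le s\le r .
$$

By the definition of $r$ and right continuity, the left side is less than $m$ for $s<r$ and at least $m$ for $s=r$. The right side is continuous, so $\mathbb P(B)=m$. Therefore

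$$
\lambda_ur^2=\Big(\frac{mV}{\omega_d}\Big)^{2/d},
\qquad
\mathbb P(B_2(u,s))=m\Big(\frac sr\Big)^d\quad(0\le s\le r).
$$

It follows that $G_{\mathbb P,t}(u)=r(t/m)^{1/d}$ for $0<t\le m$, and that, given $X\in B$, the variable $(\|X-u\|/r)^d$ is uniform on $[0,1]$. Thus $\delta_{\mathbb P,m}^2(u)$ and $\mathbb E[\|X-u\|^2\mid X\in B]$ both equal

$$
r^2\int_0^1v^{2/d}\,dv=\frac d{d+2}\,r^2=\frac{C^2}{\lambda_u}. \qquad\blacksquare
$$

### S1.3 Proof of Theorem 2

Write $\delta=\delta_{\mathbb P,m}(x)>0$. By Theorem 1, every $y\in U_x\setminus\{x\}$ satisfies

$$
\frac{d_M^2(x,y)/C^2}{\hat d_x^{\,2}(x,y)}=\frac{\lambda_x\hat\sigma_x^2}{C^2}=\frac{\hat\sigma_x^2}{\delta^2}.
$$

The event in the theorem is therefore $\{|\hat\sigma_x^2-\delta^2|\ge\xi\delta^2\}$. By Theorem 1(b), Proposition 1 applies with $\mu=\delta^2$. Markov's inequality then bounds the probability of this event by $3D^2/(\xi\delta^2\sqrt K)$, which tends to $0$ because $K\ge mn$. $\blacksquare$
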